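\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathscr A}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Monotonicity in the switching rates for one-dimensional hybrid systems with state-dependent switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
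\maketitle

\begin{abstract}
Can a hybrid system lose its stability when the switching is made more favourable to the stable regimes at every point? We answer this for nondegenerate one-dimensional diffusions with state-dependent birth--death switching, the regimes being ordered by the ratio of drift to variance. With at most three regimes it cannot: exit probabilities and stability in probability are monotone in the rates, and so is ergodicity under uniform bounds on the coefficients. With four regimes it can, already for a linear equation with piecewise constant rates. For linear equations with both stable and unstable regimes, we determine exactly when monotonicity holds. For two regimes we also compare invariant densities and obtain pointwise criteria that need no limit of the rates, including sharp tail bounds for equations that are linear at infinity.
\end{abstract}

\section{Introduction}

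A stochastic hybrid system, or regime-switching diffusion, is a diffusion whose coefficients are selected by a jump process; see the monograph \cite{YZ}. If the jump rates are constant, recurrence, stability and the tails of the invariant measure can often be read off from the transition rate matrix \cite{BGM,SY,Sh15}. Rates that depend on the position are harder to treat, because each component then acts on the other.

Most explicit criteria for state-dependent rates reduce the problem to constant ones, in one of two ways. The first bounds the switching pathwise by a Markov chain built from suprema and infima of the rates over space \cite{CH,Sh18,Sh22,SX,TM}. The conditions of \cite{Ver}, and part of those of \cite{ZZ}, also use such extreme values. The second assumes that the rates have a limit at the equilibrium or at infinity; see \cite{NY} and \cite[Theorem 4.10]{SWW}. Shao, Wang and Wu \cite{SWW} proposed a further approach, which is to approximate the rates by step functions. They proved convergence on finite time intervals. For finitely many thresholds they also gave criteria for stability and ergodicity in terms of the innermost and the outermost matrix.

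Convergence on finite time intervals does not carry long time properties to the limit. However, step functions can be placed above and below the given rates, as in Darboux sums. To use this one must compare two systems that are \emph{both} state-dependent. This leads to the question of the present paper: if at every point the switching is made more favourable to the regimes that push to the right, does the system go further to the right in the long run? The usual pathwise coupling gives no answer, since two systems at different positions see unrelated rates. We have not found the question in the literature. Its answer turns out to depend on the number of regimes.

To be precise, let $I=(l,r)$ with $-\infty\le l<r\le\infty$, and let $\cS=\{1,\dots,N\}$ with $N\ge2$. We study the process $(X_t,\Lambda_t)$ on $I\times\cS$ given by
\begin{equation}\label{sde}
\dd X_t=b(X_t,\Lambda_t)\,\dd t+\sigma(X_t,\Lambda_t)\,\dd B_t,
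\end{equation}
where $B$ is a Brownian motion and $\Lambda_t$ jumps from $i$ to $j$ at rate $q_{ij}(X_t)$. The noise is nondegenerate in $I$. The matrix $Q(x)=(q_{ij}(x))$ is of birth--death type, with measurable rates that are locally bounded above and away from zero. The regimes are ordered in the sense that
\[
\mu_1\le\dots\le\mu_N,\qquad\text{where }\ \mu_i(x)=\frac{2b(x,i)}{\sigma(x,i)^2}.
\]
For two such rate matrices we write $Q\preceq\wt Q$ if
\begin{equation}\label{order}
q_{i,i+1}(x)\le\tilde q_{i,i+1}(x),\qquad q_{i+1,i}(x)\ge\tilde q_{i+1,i}(x)\qquad\text{for all $x$ and $1\le i<N$}.
\end{equation}
No monotonicity in $x$ is assumed, and step functions may have infinitely many thresholds. In this setting we prove the following.

\begin{enumerate}
\item \emph{Monotonicity holds for at most three regimes.} More generally, it holds whenever $\mu_2=\dots=\mu_{N-1}$. The probability of leaving an interval through its right end is then increasing for $\preceq$. Hence attraction to an endpoint and stability in probability pass along the order (Theorem \ref{thm-comp}). So does ergodicity, under uniform bounds on the coefficients (Theorem \ref{thm-erg}).

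\item \emph{It can fail for four regimes.} Take any linear equation on $(0,\infty)$ with a stable and an unstable regime, for which $\mu_2,\dots,\mu_{N-1}$ are not all equal. Then there are step functions $Q\preceq\wt Q$ such that $X_t\to\infty$ under $Q$ and $X_t\to0$ under $\wt Q$, both exponentially fast (Theorem \ref{thm-counter}). Thus the condition in item 1 is necessary and sufficient for such equations.

\item \emph{For two regimes more is true.} A ratio test decides attraction and stability from the local values of the rates (Theorem \ref{thm-ratio}). Invariant densities can be compared, in the likelihood ratio order when $\sigma$ does not depend on the regime (Theorem \ref{thm-mlr}). For equations that are linear at infinity, the tail of the invariant density is bounded in terms of the tail indices of the frozen matrices $Q(x)$ (Theorem \ref{thm-tail}).
\end{enumerate}

To see the gain in item 3, take a linear equation whose two regimes have Lyapunov exponents $\beta_1<0<\beta_2$, with rates bounded away from zero. Comparison with a Markov chain gives stability if $\sup q_{12}/\inf q_{21}<|\beta_1|/\beta_2$. We need only
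\[
\limsup_{x\to0}\frac{q_{12}(x)}{q_{21}(x)}<\frac{|\beta_1|}{\beta_2}.
\]
Equivalently, $\limsup_{x\to0}\sum_i\pi_i(x)\beta_i<0$, where $\pi(x)$ is the invariant law of $Q(x)$. So the averaged criterion of \cite{SWW} survives here for arbitrarily many thresholds. With three or more regimes it does not (Example \ref{ex-three}). Unlike the cited criteria, our results are confined to dimension one.

Switching is known to produce other counterintuitive effects. Pinsky and Scheutzow \cite{PS} combined two recurrent regimes into a transient process. Lawley, Mattingly and Reed \cite{LMR} showed that stability of multidimensional linear systems need not be monotone in the overall speed of switching. Lyons and White \cite{LW} studied monotonicity in the rates for reversible random walks. None of these works concerns the order \eqref{order}. The idea of comparing two generators on a value function of one of them is classical; see for instance \cite{vDS}. The main work here is to decide when that function is monotone in the regime.

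Section 2 proves the comparison theorems, and Section 3 constructs the counterexample. Section 4 treats two regimes and ends with the example for three.

\section{Comparison of hybrid systems with ordered switching rates}

For a function $u$ on $I\times\cS$ we write $u_i=u(\cdot,i)$. Put
\[
a_i=\tfrac12\sigma(\cdot,i)^2,\qquad \lambda_i=q_{i,i+1}/a_i,\qquad \delta_i=q_{i,i-1}/a_i,\qquad \lambda_N=\delta_1=0 .
\]
The generator of the system is
\begin{equation}\label{gen}
(\A u)_i=a_i\big[u_i''+\mu_iu_i'+\lambda_i(u_{i+1}-u_i)+\delta_i(u_{i-1}-u_i)\big].
\end{equation}
Systems being compared share $b$ and $\sigma$. Objects belonging to $\wt Q$ carry a tilde.

\medskip
\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A1)] $b(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz on $I$, and $\sigma$ does not vanish.
\item[(A2)] $q_{ij}=0$ for $|i-j|>1$. For $|i-j|=1$, $q_{ij}$ is Borel, and is bounded and bounded away from zero on compact subsets of $I$.
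\item[(A3)] $\mu_1\le\dots\le\mu_N$ on $I$.
\item[(A4)] $\mu_2=\dots=\mu_{N-1}$ on $I$. This is no restriction if $N\le3$.
\end{itemize}
Conditions (A1) and (A2) are assumed in every statement below, for every rate matrix appearing in it.

We use some standard facts. The interlacing construction in \cite[Theorem 2.1]{SWW} needs only bounded measurable rates. After localization it gives a strong Markov process up to the time $\zeta$ at which $X$ has left every compact subset of $I$. Exit times from compact intervals have bounded mean. Inside any open interval, every state is reached from every other with positive probability. Since $X$ spends no time in Lebesgue null sets, Dynkin's formula holds for $W^{2,\infty}$ functions. It gives uniqueness for the linear boundary value problems below, and for linear ordinary differential systems uniqueness implies existence. Differential equations and inequalities are understood almost everywhere.

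Let $\tau_x$ be the time at which $X$ first hits $x$. For $l<\alpha\le x\le\gamma<r$ set
\[
h^{\alpha,\gamma}(x,i)=\PP_{x,i}(\tau_\gamma<\tau_\alpha),\qquad h^\alpha=\lim_{\gamma\uparrow r}h^{\alpha,\gamma}.
\]
By the conditional Borel--Cantelli lemma, a path that crosses a compact interval infinitely often hits $\alpha$. Hence $h^\alpha$ is the probability that $X_t\to r$ as $t\uparrow\zeta$ without hitting $\alpha$.

The endpoint $r$ is \emph{attracting} if $h^\alpha\not\equiv0$ for some, equivalently every, $\alpha$. It is \emph{stable} if $h^\alpha(x,i)\to1$ as $x\uparrow r$ for all $\alpha$ and $i$. For an endpoint that is an equilibrium, this is asymptotic stability in probability. The definitions for $l$ are symmetric.

The system is \emph{recurrent} if neither endpoint is attracting, in which case $\zeta=\infty$. Otherwise it is \emph{transient}. It is \emph{ergodic} if $\zeta=\infty$ and there is an invariant probability measure. By regeneration at a single state, this is equivalent to $\E_{x,i}\tau_y<\infty$ for all $x,y,i$.

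\begin{remark}\label{rem-inv}
A smooth change of variable $y=\varphi(x)$ with $\varphi'>0$ turns $\mu_i$ into $(\mu_i\varphi'+\varphi'')/(\varphi')^2$. It therefore preserves Assumption A and the order $\preceq$. The reflection $(x,i)\mapsto(-x,N+1-i)$ preserves Assumption A, reverses $\preceq$, and exchanges the endpoints.
\end{remark}

We need the maximum principle for weakly coupled systems (cf.\ \cite{PW}) with measurable coefficients.

\begin{lemma}\label{lem-max}
Let $E$ be a finite set, and let $c_e$ and $k_{ef}\ge0$, for $e,f\in E$, be bounded Borel functions on $[\alpha,\gamma]$. Suppose that $u_e\in W^{2,\infty}(\alpha,\gamma)$ and
\[
u_e''+c_eu_e'+\sum_{f\in E}k_{ef}(u_f-u_e)\ge0,\qquad e\in E.
\]
Then the maximum of $u$ over $[\alpha,\gamma]\times E$ is attained on $\{\alpha,\gamma\}\times E$.
\end{lemma}

\begin{proof}
Add $\eps\e^{Kx}$ to each $u_e$, where $K>\max_e\sup|c_e|$. The left-hand side is then at least some $\eps'>0$. At an interior maximum $(x_0,e)$ we would have $u_e'(x_0)=0$ and $u_f(x_0)\le u_e(x_0)$ for all $f$. By continuity $u_e''\ge\eps'/2$ near $x_0$, which is impossible. Let $\eps\downarrow0$.
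\end{proof}

The next lemma is the key step. A larger drift improves the chance of exiting on the right only where that chance increases with $x$. The maximum principle gives this monotonicity in $x$ for the smallest and the largest component, but only once the components are known to be ordered. We break this circle by solving a nonlinear problem first.

\begin{lemma}\label{lem-key}
Assume \textup{(A3)} and \textup{(A4)}, and let $h=h^{\alpha,\gamma}$. Then $h_1\le\dots\le h_N$, $h_1'\ge0$ and $h_N'\ge0$ on $[\alpha,\gamma]$.
\end{lemma}

\begin{proof}
For $p\in\R$ define, suppressing $x$,
\[
H_1(p)=\min\{\mu_1p,\mu_2p\},\qquad H_N(p)=\max\{\mu_2p,\mu_Np\},\qquad H_i(p)=\mu_2p\quad(1<i<N).
\]
Then $H_1\le\dots\le H_N$ for $p$ of either sign. By (A3) and (A4), $H_i(p)=\mu_ip$ whenever $p\ge0$ or $1<i<N$. For $t\in[0,1]$ consider the problem
\begin{equation}\label{nonlin}
u_i''+t\big[H_i(u_i')+\lambda_i(u_{i+1}-u_i)+\delta_i(u_{i-1}-u_i)\big]=0,\qquad u_i(\alpha)=0,\quad u_i(\gamma)=1 .
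\end{equation}

\emph{Step 1: existence.} For a solution $u$ we can write $H_i(u_i')=c_iu_i'$ with $|c_i|\le\max_j|\mu_j|$. Lemma \ref{lem-max} gives $0\le u\le1$, and so $|u_i''|\le C(1+|u_i'|)$. Since $u_i'=1/(\gamma-\alpha)$ somewhere, Gronwall's inequality bounds $u$ in $W^{2,\infty}$, uniformly in $t$.

Let $\ell$ be the affine function with the boundary values in \eqref{nonlin}. Inverting $\dd^2/\dd x^2$, we can write the problem as $u-\ell=t\,\mathcal T(u-\ell)$, where $\mathcal T$ is a continuous compact map of $C^1([\alpha,\gamma])^N$ into itself. By the Leray--Schauder theorem \cite[Theorem 11.3]{GT}, such a map has a fixed point if the solutions of $v=t\,\mathcal Tv$, $0\le t\le1$, form a bounded set. Hence \eqref{nonlin} has a solution $u$ for $t=1$.

\emph{Step 2: the components are ordered.} For $i\le j$ put $W_{ij}=u_i-u_j$. If $i<j$, then
\[
H_j(u_j')-H_i(u_i')\ge H_i(u_j')-H_i(u_i')=-c_{ij}W_{ij}'
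\]
with $c_{ij}$ bounded. Subtracting the equations for $u_i$ and $u_j$ gives
\begin{align*}
W_{ij}''+c_{ij}W_{ij}'&+\lambda_i(W_{i+1,j}-W_{ij})+\delta_i(W_{i-1,j}-W_{ij})\\
&+\lambda_j(W_{i,j+1}-W_{ij})+\delta_j(W_{i,j-1}-W_{ij})\ge0 .
\end{align*}
All pairs occurring here belong to $E=\{(i,j):i\le j\}$. The functions $W_{ii}=0$ satisfy an inequality of the same form with zero coefficients. Every $W_{ij}$ vanishes at $\alpha$ and $\gamma$. Lemma \ref{lem-max} yields $W_{ij}\le0$, that is, $u_1\le\dots\le u_N$.

\emph{Step 3: the nonlinearity is inactive.} Let $\alpha\le x<x'\le\gamma$. Lemma \ref{lem-max} on $[\alpha,x']$ gives $u_N(x)\le\max_iu_i(x')=u_N(x')$. Applied to $-u$ on $[x,\gamma]$, it gives $u_1(x')\ge\min_iu_i(x)=u_1(x)$. Thus $u_1',u_N'\ge0$, and so $H_i(u_i')=\mu_iu_i'$ for every $i$. Therefore $\A u=0$, and $u=h$ by Dynkin's formula.
\end{proof}

\begin{theorem}\label{thm-comp}
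Assume \textup{(A3)} and \textup{(A4)}, and let $i\le j$.
\begin{itemize}
\item[(i)] If $Q\preceq\wt Q$ on $[\alpha,\gamma]$, then $\PP_{x,i}(\tau_\gamma<\tau_\alpha)\le\wt\PP_{x,j}(\tau_\gamma<\tau_\alpha)$ for all $x\in[\alpha,\gamma]$.
\item[(ii)] If $Q\preceq\wt Q$ on $I$, then for all $x\in I$,
\[
\PP_{x,i}(X_t\to r)\le\wt\PP_{x,j}(X_t\to r),\qquad \PP_{x,i}(X_t\to l)\ge\wt\PP_{x,j}(X_t\to l).
\]
\item[(iii)] If $Q\preceq\wt Q$ near $r$, and $r$ is attracting or stable for $Q$, then it is so for $\wt Q$. If $Q\preceq\wt Q$ near $l$, and $l$ is attracting or stable for $\wt Q$, then it is so for $Q$.
\end{itemize}
In particular, a system whose rates lie between those of two recurrent systems is recurrent.
\end{theorem}

\begin{proof}
Let $h=h^{\alpha,\gamma}$. Since $\A h=0$, Lemma \ref{lem-key} gives
\[
(\wt\A h)_k=a_k\big[(\tilde\lambda_k-\lambda_k)(h_{k+1}-h_k)+(\delta_k-\tilde\delta_k)(h_k-h_{k-1})\big]\ge0,\qquad k\in\cS .
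\]
Lemma \ref{lem-max}, applied to $h-\tilde h$, shows that $h\le\tilde h$. Hence $h_i\le h_j\le\tilde h_j$, which is (i). Letting $\gamma\uparrow r$ gives $h^\alpha_i\le\tilde h_j^\alpha$, and therefore (iii) at $r$. Letting $\alpha\downarrow l$ afterwards gives the first inequality in (ii). The assertions about $l$ follow by reflection.
\end{proof}

To treat ergodicity we take $I=\R$ and impose uniform bounds.
\begin{itemize}
\item[(U)] There is $K$ such that $|b|\le K$, $K^{-1}\le a_i\le K$, and $K^{-1}\le q_{ij}\le K$ for $|i-j|=1$.
\end{itemize}
By Remark \ref{rem-inv}, it is enough that (U) holds in some coordinate. For linear equations with rates bounded above and away from zero, one can use $\log x$.

\begin{theorem}\label{thm-erg}
Let $I=\R$ and assume \textup{(A3)} and \textup{(A4)}. Let $\underline Q$, $Q$ and $\overline Q$ satisfy \textup{(U)}, with $\underline Q\preceq Q$ near $-\infty$ and $Q\preceq\overline Q$ near $+\infty$. If the systems with rates $\underline Q$ and $\overline Q$ are ergodic, then so is the system with rates $Q$.
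\end{theorem}

\begin{proof}
After a translation we may assume that $Q\preceq\overline Q$ on $[0,\infty)$. By Theorem \ref{thm-comp}, $+\infty$ is attracting for neither matrix. For $n\ge2$ put
\[
g_n=\max_i\PP_{1,i}(\tau_n<\tau_0),\qquad e_n=\min_i\PP_{n-1,i}(\tau_0<\tau_n).
\]
We claim that, for each of the two systems and each $i$,
\begin{equation}\label{series}
\E_{1,i}\tau_0<\infty\quad\Longleftrightarrow\quad\sum_{n\ge2}g_n/e_n<\infty .
\end{equation}

Consider the nearest neighbour walk formed by the successive distinct integers that $X$ visits. Let $D_n$ be the number of its steps from $n-1$ to $n$ before $\tau_0$. Starting from $1$, the walk makes $1+2\sum_{n\ge2}D_n$ steps up to $\tau_0$. By (U), the conditional mean duration of a step is bounded above and away from zero. So $\E_{1,i}\tau_0<\infty$ if and only if $\sum_n\E_{1,i}D_n<\infty$.

By (U) there is also $c>0$ such that, for all $x,i,j$, the process goes from $(x,i)$ to $(x,j)$ before leaving $(x-1,x+1)$ with probability at least $c$. Indeed, it suffices that it makes the $|i-j|$ required jumps while within $1/2$ of $x$, and then returns to $x$ without another jump. It follows that
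\[
cg_n\le\PP_{1,i}(D_n\ge1)\le g_n,\qquad e_n\le\PP_{n-1,j}(\tau_0<\tau_n)\le e_n/c\quad(j\in\cS).
\]
Every step from $n-1$ to $n$ is followed by a return to $n-1$. Its conditional probability of being the last such step before $\tau_0$ therefore lies in $[e_n,e_n/c]$. Thus $c^2g_n/e_n\le\E_{1,i}D_n\le g_n/e_n$, which proves \eqref{series}.

By Theorem \ref{thm-comp}(i), passing from $\overline Q$ to $Q$ does not increase $g_n$ and does not decrease $e_n$. Hence $\E_{1,i}\tau_0<\infty$ under $Q$ for all $i$. The same argument applies near $-\infty$ with $\underline Q$. So the excursions on both sides of a compact interval have finite mean length, and the system is ergodic.
\end{proof}

\begin{remark}
Take a partition of $I$ into intervals that is locally finite in $I$. On each cell, replace the upward rates by their suprema and the downward rates by their infima. If these numbers are finite and positive, this gives a step function $\overline Q\succeq Q$. The opposite choice gives $\underline Q\preceq Q$. Under their hypotheses, Theorems \ref{thm-comp} and \ref{thm-erg} transfer long time properties from these piecewise constant systems to the original one.
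\end{remark}

\section{Failure of comparison for hybrid systems with four or more regimes}

We now show that (A4) cannot be dropped. Consider the linear equation
\begin{equation}\label{lin}
\dd X_t=b_{\Lambda_t}X_t\,\dd t+\sigma_{\Lambda_t}X_t\,\dd B_t\quad\text{on }(0,\infty),\qquad \sigma_i\neq0 .
\end{equation}
We work with $Y=\log X$. Its coefficients are the constants
\[
a_i=\tfrac12\sigma_i^2,\qquad \beta_i=b_i-\tfrac12\sigma_i^2,\qquad\mu_i=\beta_i/a_i,
\]
where $\beta_i$ is the drift. Suppose that the rates are periodic in $y=\log x$. Then $(Y,\Lambda)$ projects to a process on $\T\times\cS$, where $\T$ is a circle. This process has a unique invariant law $\nu=(\nu_i)$, and the ergodic theorem gives
\[
\lim_{t\to\infty}\frac1t\log X_t=v(Q):=\sum_{i\in\cS}\beta_i\,\nu_i(\T)\qquad\text{a.s.}
\]
from every initial state.

\begin{theorem}\label{thm-counter}
For \eqref{lin}, assume \textup{(A3)} and $\beta_1<0<\beta_N$. Suppose that $\mu_k<\mu_{k+1}$ for some $k$ with $2\le k\le N-2$. Then there are rate matrices $Q\preceq\wt Q$ such that
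\[
v(\wt Q)<0<v(Q).
\]
They are piecewise constant and periodic in $\log x$, and they differ only in the rate from $k$ to $k+1$.
\end{theorem}

In the construction, a zone of upward switching lies to the left of a zone of downward switching. Between the two zones, a larger drift makes a fall to regime $1$ more likely. We then make the extreme regimes long-lived, so that this local effect decides the sign of $v$.

\begin{proof}
We take period $3$ and call the regimes $2,\dots,N-1$ \emph{inner}. Let $T$ be the first time at which $\Lambda\in\{1,N\}$, and put
\[
h_i(y)=\PP_{y,i}(\Lambda_T=N),\qquad t_i(y)=\E_{y,i}T .
\]
These functions depend only on the rates out of inner regimes. For each choice of rates below, $\PP_{y,i}(T\le1)$ is bounded away from zero, so $t$ is bounded. The functions $h$ and $t$ are the periodic $W^{2,\infty}$ solutions of $\A h=0$ and $\A t=-1$ in the inner regimes, with $h_1=0$, $h_N=1$ and $t_1=t_N=0$.

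\emph{Step 1: a higher regime can be worse.} For inner $i$ and $y\in[-1,2)$, start with the rates
\[
q_{i,i+1}=M\one_{[-1,0)},\qquad q_{i,i-1}=M\one_{[1,2)} .
\]
We claim that $h_i(0)\to1$ and $h_i(1)\to0$ as $M\to\infty$. On $(-1,1)$ the functions $g_i=1-h_i$ take values in $[0,1]$ and satisfy
\begin{equation}\label{geq}
a_ig_i''+\beta_ig_i'=M\one_{(-1,0)}(g_i-g_{i+1})\quad(i\text{ inner}),\qquad g_N=0 .
\end{equation}
Take $0\le\psi\in C_c^\infty(-1,1)$ with $\psi=1$ on $[-\frac12,\frac12]$. Multiplying \eqref{geq} by $\psi$ and integrating by parts gives $M\int_{-1}^0\psi(g_i-g_{i+1})=O(1)$. Summing from $i$ to $N-1$, we get $M\int_{-1}^0\psi g_i=O(1)$.

The right-hand side of \eqref{geq} is therefore bounded in $L^1(-\frac12,\frac12)$. Also $|g_i'|\le1$ somewhere in this interval, so $g_i'$ is bounded on it uniformly in $M$. Since $\int_{-1/2}^0g_i=O(1/M)$, we conclude that $g_i(0)\to0$. The same argument for $h_i$ on $(0,2)$ gives $h_i(1)\to0$.

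On $(0,1)$ we have $h_i''+\mu_ih_i'=0$. Hence
\[
h_i(\tfrac12)\longrightarrow\frac1{1+\e^{\mu_i/2}}\qquad\text{as }M\to\infty .
\]
Both $k$ and $k+1$ are inner, so we can fix $M$ with $h_{k+1}(\frac12)<h_k(\frac12)$.

Now add a constant $\eta>0$ to all rates out of inner regimes, so that they become positive. The old generator applied to the new $h$ is bounded by $2\eta$ in the inner regimes. By Dynkin's formula, $h$ therefore changes by $O(\eta)$. Fix $\eta$ so small that $h_{k+1}<h_k$ on some interval $U\subset(0,1)$. This defines the inner rows of $Q$.

\emph{Step 2: raising one rate.} Put $\tilde q_{k,k+1}=q_{k,k+1}+\one_U$, extended periodically, and leave the other rates unchanged. In the inner regimes, $\wt\A h=-\one_{U\times\{k\}}(h_k-h_{k+1})$. Hence, for all inner $i$ and all $y\in\T$,
\[
h_i(y)-\tilde h_i(y)=\wt\E_{y,i}\int_0^T\one_{U\times\{k\}}(Y_s,\Lambda_s)\,(h_k-h_{k+1})(Y_s)\,\dd s>0 .
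\]
Consequently
\[
0<\wt R:=\frac{\int_\T\tilde h_2\,\dd y}{\int_\T(1-\tilde h_{N-1})\,\dd y}<R:=\frac{\int_\T h_2\,\dd y}{\int_\T(1-h_{N-1})\,\dd y}<\infty .
\]
Choose $\theta>0$ with $\wt R\beta_N<\theta|\beta_1|<R\beta_N$.

\emph{Step 3: the extreme regimes.} In both matrices put $q_{12}=\eps$ and $q_{N,N-1}=\theta\eps$. Let $\nu$ be the invariant law for $Q$. The identities $\int\A t\,\dd\nu=0$ and $\int\A h\,\dd\nu=0$ read
\begin{gather}
\sum_{i\text{ inner}}\nu_i(\T)=\eps\int t_2\,\dd\nu_1+\theta\eps\int t_{N-1}\,\dd\nu_N=O(\eps),\label{inner}\\
\int h_2\,\dd\nu_1=\theta\int(1-h_{N-1})\,\dd\nu_N.\label{balance}
\end{gather}
For smooth $f$ on $\T$, invariance and \eqref{inner} give
\[
\int(a_1f''+\beta_1f')\,\dd\nu_1=\eps\int f\,\dd\nu_1-\int q_{21}f\,\dd\nu_2=O(\eps).
\]
So every weak limit point of $\nu_1$ as $\eps\downarrow0$ is a multiple of Lebesgue measure. The same holds for $\nu_N$. By \eqref{inner} and \eqref{balance}, the limiting masses are $\theta/(\theta+R)$ and $R/(\theta+R)$. The same reasoning applies to $\wt Q$. Therefore
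\[
v(Q)\longrightarrow\frac{\theta\beta_1+R\beta_N}{\theta+R}>0,\qquad
v(\wt Q)\longrightarrow\frac{\theta\beta_1+\wt R\beta_N}{\theta+\wt R}<0,
\]
and any small $\eps$ will do.
\end{proof}

Theorems \ref{thm-comp} and \ref{thm-counter} combine to give a classification.

\begin{corollary}
For \eqref{lin}, assume \textup{(A3)} and $\beta_1<0<\beta_N$. Then $\PP_{x,i}(X_t\to\infty)$ is nondecreasing in $Q$ for the order $\preceq$, for all $x$ and $i$, if and only if \textup{(A4)} holds.
\end{corollary}

\begin{remark}
Theorem \ref{thm-erg} also fails without (A4). On $\{y<0\}$, replace both matrices of Theorem \ref{thm-counter} by one constant matrix with $v>0$. For periodic rates, the Fredholm alternative gives a periodic $\xi$ with $\A(y+\xi)=v$. Using $y+\xi$ on the right half-line and its negative analogue on the left as Lyapunov functions, we see that the modified $\wt Q$ is ergodic. The modified $Q\preceq\wt Q$ is still attracted to $+\infty$. Both satisfy (U) in the coordinate $y$.
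\end{remark}

\section{Stability and ergodicity of hybrid systems with two regimes}

In this section $N=2$, except in the last example. We write $\lambda=q_{12}/a_1$ and $\delta=q_{21}/a_2$. The invariant law of the frozen matrix $Q(x)$ is $\pi(x)=(q_{21},q_{12})/(q_{12}+q_{21})$.

\subsection{Criteria on attraction and stability}

Assume (A3), fix $x_0\in I$, and let
\[
s_i(x)=\int_{x_0}^x\exp\Big(-\int_{x_0}^y\mu_i\Big)\dd y
\]
be the scale function of regime $i$. Then $s_2(X)$ is a local supermartingale and $s_1(X)$ is a local submartingale. So, whatever the rates, $r$ is not attracting if $s_2(r)=\infty$, and it is stable if $s_1(r)<\infty$. In the remaining case
\begin{equation}\label{compete}
s_1(r)=\infty,\qquad s_2(r)<\infty
\end{equation}
the regimes compete. We then define
\[
G_1=\frac{s_1}{a_1s_1'},\qquad G_2=\frac{s_2(r)-s_2}{a_2s_2'} .
\]
These are the integrands of Feller's boundary tests for the two regimes. They do not involve the rates.

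\begin{theorem}\label{thm-ratio}
Let $N=2$, and assume \textup{(A3)} and \eqref{compete}.
\begin{itemize}
\item[(i)] If $q_{12}G_1\le q_{21}G_2$ near $r$ and $\int^rq_{21}G_2\,\dd x=\infty$, then $r$ is not attracting.
\item[(ii)] If $q_{12}G_1\ge\theta\,q_{21}G_2$ near $r$ for some $\theta>1$, then $r$ is attracting. If in addition $\int^rq_{12}G_1\,\dd x=\infty$, then $r$ is stable.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m_i=a_iG_i$, $k_1=q_{12}G_1$ and $k_2=q_{21}G_2$. Then $m_1'=\mu_1m_1+1$ and $m_2'=\mu_2m_2-1$. By \eqref{compete}, $\int^r\dd x/m_i=\infty$ for $i=1,2$. For a solution of $\A u=0$ let
\[
w=u_2-u_1,\qquad F_1=u_1-m_1u_1',\qquad F_2=u_2+m_2u_2' .
\]
Differentiation gives
\begin{equation}\label{F}
F_1'=k_1w,\qquad F_2'=k_2w .
\end{equation}

The estimate in Step 1 of Lemma \ref{lem-key} shows that $h^{\alpha,\gamma}\to h^\alpha$ in $C^1$ on compact subsets of $[\alpha,r)$. So $u=h^\alpha$ satisfies $\A u=0$, $0\le u_1\le u_2\le1$ and $u_i'\ge0$. Near $r$, both $u_i$ and $F_i$ are monotone, and hence $m_iu_i'$ has a limit in $[0,\infty]$. This limit is zero, because $u_i$ is bounded and $\int^r\dd x/m_i=\infty$. Thus, for $u=h^\alpha$,
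\begin{equation}\label{Flim}
F_i(r-)=u_i(r-),\qquad\int^rk_iw\,\dd x<\infty,\qquad i=1,2 .
\end{equation}
In particular $w(r-)=0$ as soon as one of the integrals $\int^rk_i$ diverges.

(i) Take $\alpha>x_0$ with $k_1\le k_2$ on $[\alpha,r)$, and let $u=h^\alpha$. The function
\[
F_2-F_1=w+m_1u_1'+m_2u_2'
\]
is a sum of nonnegative terms. It is nondecreasing by \eqref{F}, and it tends to $0$ at $r$. So it vanishes identically. Hence $u_i'=0$, and $u\equiv0$ because $u_i(\alpha)=0$.

(ii) Take $\alpha>x_0$ with $k_1\ge\theta k_2$ on $[\alpha,r)$, and let $u=h^{\alpha,\gamma}$. By \eqref{F} and Lemma \ref{lem-key}, $\theta F_2-F_1$ is nonincreasing on $[\alpha,\gamma]$, and its value at $\gamma$ is at least $\theta-1$. Evaluating it at $\alpha$ gives
\[
(m_1u_1'+\theta m_2u_2')(\alpha)\ge\theta-1 .
\]
Letting $\gamma\uparrow r$, we find that $h^\alpha\not\equiv0$. So $r$ is attracting.

Now let $\alpha$ be arbitrary. The strong Markov property gives $h^\alpha\le h^{\alpha,\gamma}\sup h^\alpha$. Letting $\gamma\uparrow r$ shows that $\sup h^\alpha=1$, that is, $h_2^\alpha(r-)=1$. If $\int^rk_1=\infty$, then $h_1^\alpha(r-)=1$ as well, by \eqref{Flim}.
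\end{proof}

\begin{example}\label{ex-power}
Consider the equation of \cite[Example 4.6]{SWW} on $(0,\infty)$, including the linear case. For $x\le1$ its coefficients are
\[
b(x,i)=b_ix^p,\qquad\sigma(x,i)=\sigma_ix^q,\qquad 1\le p\le2q-1,\quad\sigma_i\ne0 .
\]
Put $\beta_i=b_i$ if $p<2q-1$, and $\beta_i=b_i-\frac12\sigma_i^2$ if $p=2q-1$. Assume that $\beta_1<0<\beta_2$, and that the rates are bounded away from zero near $0$. Then:
\begin{itemize}
\item if $\limsup_{x\downarrow0}\sum_i\pi_i(x)\beta_i<0$, then $0$ is asymptotically stable in probability;
\item if $\liminf_{x\downarrow0}\sum_i\pi_i(x)\beta_i>0$, then $0$ is not attracting, and so is unstable in probability.
\end{itemize}
To see this, apply Theorem \ref{thm-ratio} on $(0,1)$ after reflection. By l'H\^opital's rule, the function $G$ of the original regime $i$ is asymptotic to $x^{-p}/|\beta_i|$. So both integrals diverge. The ratio being tested is asymptotic to $q_{21}|\beta_1|/(q_{12}\beta_2)=\pi_1|\beta_1|/(\pi_2\beta_2)$.
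\end{example}

\subsection{Criteria on ergodicity and comparison of invariant measures}

For densities $p_1,p_2$ put $\rho_i=a_ip_i$ and $f=\rho_1+\rho_2$. The stationary forward equation with zero total flux is
\begin{equation}\label{Z}
\rho_1'=\mu_1\rho_1-\phi,\qquad\rho_2'=\mu_2\rho_2+\phi,\qquad\phi'=\delta\rho_2-\lambda\rho_1 .
\end{equation}
We call a solution \emph{positive} if $\rho_1,\rho_2>0$. For any solution and any $u\in W^{2,\infty}$, direct differentiation gives
\begin{equation}\label{green}
\sum_i\int_\alpha^\gamma(\A u)_i\,p_i\,\dd x=\Big[\rho_1u_1'+\rho_2u_2'-\phi\,(u_2-u_1)\Big]_\alpha^\gamma .
\end{equation}
The following lemma does not use (A3).

\begin{lemma}\label{lem-flux}
Let $N=2$.
\begin{itemize}
\item[(i)] On each $[\alpha,\gamma]\subset I$, \eqref{Z} has a positive solution with $\phi(\alpha)=\phi(\gamma)=0$.
\item[(ii)] Normalize these solutions by $f(x_0)=1$. Along any sequence of intervals increasing to $I$, a subsequence converges locally uniformly to a positive solution on $I$.
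\item[(iii)] Let $p$ come from a positive solution on $I$, and suppose that $\zeta=\infty$. Then the system is ergodic if and only if $p$ is integrable. In that case $p$ is a multiple of the invariant density.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The solutions of \eqref{Z} form a three-dimensional space, so a nonzero one satisfies both boundary conditions. Apply \eqref{green} to the solution of $u-\A u=g$ with Neumann conditions, for bounded $g$. This shows that the signed measure $p\,\dd x$ is invariant for the resolvent of the system reflected at $\alpha$ and $\gamma$. That resolvent is an irreducible Markov kernel, so $p$ has one sign. We may take $\rho_i\ge0$.

Since $|f'|\le Cf$, we have $f>0$. Suppose that $\rho_2(x_1)=0$. Then $\phi(x_1)=0$, because $x_1$ is an interior minimum or an endpoint. Moreover $\phi'<0$ near $x_1$. The second equation in \eqref{Z} then makes $\rho_2$ negative next to $x_1$, a contradiction. The same argument applies to $\rho_1$.

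(ii) The bound $|f'|\le Cf$ on compact sets makes $\rho_i$ and $\phi'$ locally bounded, uniformly in the interval. Integrating the second equation in \eqref{Z} then bounds $\phi$ locally. The Arzel\`a--Ascoli theorem gives a nonnegative limit solution with $f(x_0)=1$. It is positive by the argument in (i).

(iii) Let $Kg=\E\int_0^\infty\e^{-t}g(X_t,\Lambda_t)\,\dd t$. For bounded $g\ge0$, let $u\ge0$ solve $u-\A u=g$ on $[\alpha,\gamma]$ with zero boundary values. The right-hand side of \eqref{green} is nonpositive, so $\int up\le\int gp$. Letting $[\alpha,\gamma]\uparrow I$ gives $pK\le p$.

If $p$ is integrable, both sides have the same mass, and so $p$ is invariant. Conversely, if the system is ergodic, the irreducible kernel $K$ is recurrent. A recurrent kernel has only one $\sigma$-finite subinvariant measure up to a constant factor \cite[Section 10.4]{MT}. Hence $p$ is a multiple of the invariant density.
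\end{proof}

\begin{theorem}\label{thm-mlr}
Let $N=2$ and assume \textup{(A3)}.
\begin{itemize}
\item[(i)] Suppose that $Q\preceq\wt Q$ and that both systems are ergodic. Then their invariant densities satisfy
\begin{equation}\label{mlr}
\frac{p_2}{p_1}\le\frac{\tilde p_2}{\tilde p_1}\ \text{ on }I,\qquad\text{and}\qquad
\frac{a_1\tilde p_1+a_2\tilde p_2}{a_1p_1+a_2p_2}\ \text{ is nondecreasing}.
\end{equation}
In particular, if $a_1=a_2$, the stationary law of $X$ increases in the likelihood ratio order.
\item[(ii)] Suppose that $a_1/a_2$ is bounded and bounded away from zero. If $\underline Q\preceq Q\preceq\overline Q$ and the two outer systems are ergodic, then so is the middle one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q\preceq\wt Q$, and consider the solutions of Lemma \ref{lem-flux}(i) on $[\alpha,\gamma]$. In the variables $z=\log(\rho_2/\rho_1)$ and $\chi=\phi/\rho_2$, the system \eqref{Z} becomes
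\[
z'=\mu_2-\mu_1+(1+\e^z)\chi,\qquad\chi'=\delta-\lambda\e^{-z}-\mu_2\chi-\chi^2 .
\]
Put $Z=z-\tilde z$ and $W=\chi-\tilde\chi$. Suppose that $\{Z>0\}$ has a component with endpoints $x_1<x_2$. At a zero of $Z$ we have $Z'=(1+\e^z)W$, and $W$ vanishes at $\alpha$ and $\gamma$. Therefore $W(x_1)\ge0\ge W(x_2)$. On $(x_1,x_2)$, however,
\[
W'+(\mu_2+\chi+\tilde\chi)W=(\delta-\tilde\delta)+(\tilde\lambda\e^{-\tilde z}-\lambda\e^{-z})>0,
\]
which forces $W(x_2)>0$. This contradiction shows that $z\le\tilde z$. Since
\[
\frac{f'}f=\mu_1+(\mu_2-\mu_1)\frac{\e^z}{1+\e^z},
\]
the ratio $\tilde f/f$ is nondecreasing. Passing to the limit along a common subsequence, we obtain positive solutions on $I$ that satisfy \eqref{mlr}. Assertion (i) now follows from Lemma \ref{lem-flux}(iii).

For (ii), the middle system is recurrent by Theorem \ref{thm-comp}, so $\zeta=\infty$. The same construction gives three positive solutions with $f\le\overline f$ on $[x_0,r)$ and $f\le\underline f$ on $(l,x_0]$. By the assumption on $a_1/a_2$, each total density is comparable to its own $f/a_1$. So $p$ is integrable, and Lemma \ref{lem-flux}(iii) applies.
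\end{proof}

Finally we consider equations on $I=\R$ that are linear at infinity:
\begin{equation}\label{lininf}
b(x,i)=b_ix,\quad\sigma(x,i)=\sigma_i|x|\quad\text{for large }|x|,\qquad\beta_1<0<\beta_2,
\end{equation}
where $\beta_i=b_i-\frac12\sigma_i^2$. No ordering of the regimes is needed elsewhere. For each $x$, the function
\[
\Phi_x(\kappa)=\kappa-\frac{q_{12}(x)}{\beta_1+\frac12\sigma_1^2\kappa}-\frac{q_{21}(x)}{\beta_2+\frac12\sigma_2^2\kappa}
\]
increases from $-\infty$ to $\infty$ on $(-2\beta_2/\sigma_2^2,\,-2\beta_1/\sigma_1^2)$. Let $\kappa(x)$ be its zero. It is positive exactly when $\sum_i\pi_i(x)\beta_i<0$. In that case the matrix $Q(x)+\mathrm{diag}(\kappa\beta_i+\frac12\kappa^2\sigma_i^2)$ has Perron eigenvalue zero at $\kappa=\kappa(x)$. So $\kappa(x)$ is the analogue, for the frozen matrix $Q(x)$, of the tail index in \cite{BGM,SY}.

\begin{theorem}\label{thm-tail}
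Let $N=2$ and $I=\R$, and assume \eqref{lininf}.
\begin{itemize}
\item[(i)] If $\kappa(x)\ge\kappa_0>0$ for large $|x|$, then the system is ergodic, and $p_1(x)+p_2(x)\le C|x|^{-1-\kappa_0}$ for large $|x|$.
\item[(ii)] If the system is ergodic, $\kappa_1>0$, and $\kappa(x)\le\kappa_1$ for large $|x|$, then $p_1(x)+p_2(x)\ge c|x|^{-1-\kappa_1}$ for some $c>0$ and all large $|x|$.
\end{itemize}
\end{theorem}

\begin{proof}
The coefficients grow linearly, so $\zeta=\infty$. By Lemma \ref{lem-flux}, it suffices to prove the two bounds for an arbitrary positive solution of \eqref{Z}. We treat $x\to+\infty$; the other side is symmetric.

Pass to $y=\log x$. The densities $xp_i(x)$ solve \eqref{Z} for the process $\log X$, with the same $\phi$. For large $y$ this process has constants $\mu_1<0<\mu_2$. From now on all quantities refer to the new coordinate. We must show that $f\le C\e^{-\kappa_0y}$ in case (i), and that $f\ge c\e^{-\kappa_1y}$ in case (ii). Note that
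\begin{equation}\label{fgrowth}
\mu_1f\le f'\le\mu_2f .
\end{equation}
This settles (ii) if $\kappa_1\ge-\mu_1$. So in either case we may assume that the relevant exponent $\kappa$ lies in $(0,-\mu_1)$. Put $c_1=-\mu_1-\kappa>0$, $c_2=\mu_2+\kappa$, and
\[
A=\rho_2'+\kappa\rho_2=c_2\rho_2+\phi,\qquad D=f'+\kappa f=c_2\rho_2-c_1\rho_1 .
\]
From \eqref{Z} we obtain
\begin{equation}\label{AD}
A'=c_2A+\frac\lambda{c_1}D-c_2\Phi_x(\kappa)\rho_2,\qquad D'=(c_1+c_2)A+\mu_1D .
\end{equation}

(i) For large $y$ we have $\Phi_x(\kappa)\le0$. Suppose that $A$ and $D$ are both positive at some large $y$. By \eqref{AD} they stay positive, and first $A$ and then $D$ grow at least like $\e^{c_2y}$. This contradicts $|D|\le Cf$ and \eqref{fgrowth}, since $c_2>\mu_2$.

Hence $D>0$ implies $A\le0$, and so $D'\le\mu_1D$. It follows that $D\le C\e^{\mu_1y}$. Then $(\e^{\kappa y}f)'=\e^{\kappa y}D\le C\e^{-c_1y}$, and $\e^{\kappa y}f$ is bounded.

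(ii) For large $y$ we have $\Phi_x(\kappa)\ge0$. The same argument shows that $A$ and $D$ cannot both be negative. So $D<0$ implies $A\ge0$ and $D'>0$. If $D\ge0$ at some large $y$, it therefore stays nonnegative, and $\e^{\kappa y}f$ is eventually nondecreasing. Otherwise $A\ge0$ for all large $y$, and $\e^{\kappa y}\rho_2$ is eventually nondecreasing. In both cases $f\ge c\e^{-\kappa y}$.
\end{proof}

\begin{remark}
If $\kappa(x)$ equals a positive constant for large $|x|$, the two bounds match, however the rates oscillate. If $q_{12}+q_{21}$ is bounded away from zero, then
\[
\frac{\Phi_x(\kappa)}{q_{12}(x)+q_{21}(x)}=\frac{\sum_i\pi_i(x)\beta_i}{|\beta_1|\beta_2}+O(\kappa)\qquad\text{as }\kappa\to0,
\]
uniformly in $x$. In that case $\limsup_{|x|\to\infty}\sum_i\pi_i(x)\beta_i<0$ implies ergodicity. For two-regime equations of the form \eqref{lininf}, this removes from the ergodicity criterion of \cite[Theorem 4.10]{SWW} both the continuity of $Q(x)$ and the existence of its limit.
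\end{remark}

We close with an example of Parrondo type (cf.\ \cite{HA}). It shows that the pointwise averaged criterion is special to two regimes, although monotonicity extends to three.

\begin{example}\label{ex-three}
Consider \eqref{lin} with $N\ge3$ and $\beta_1<0<\beta_N$. We construct rates taking only two values, with $\sup_x\sum_i\pi_i(x)\beta_i<0$ and with $v(Q)$ arbitrarily close to $\beta_N$.

Take period $2$ in $y=\log x$, and let $J_0=[0,1)$ and $J_1=[1,2)$. Fix $M>0$ with $M\beta_1+\beta_2<0$. For $0<\eps<1$ and $2\le i<N$, define the rates by
\[
\begin{array}{c|cccc}
 &q_{12}&q_{21}&q_{i,i+1}&q_{i+1,i}\\\hline
J_0&\eps^N&\eps&1&\eps\\
J_1&1&M&\eps^2&\eps
\end{array}
\]
As $\eps\downarrow0$, the average $\sum_i\pi_i\beta_i$ tends to $\beta_1$ on $J_0$ and to $(M\beta_1+\beta_2)/(M+1)$ on $J_1$. Both limits are negative.

The invariant law satisfies $\int q_{i,i+1}\,\dd\nu_i=\int q_{i+1,i}\,\dd\nu_{i+1}$ for $1\le i<N$. Hence
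\[
\nu_i(J_0)\le\eps\quad(2\le i<N),\qquad\nu_1(J_1)\le\eps+M\nu_2(\T).
\]
The rates are bounded uniformly in $\eps$. So from any state, with probability at least some $c>0$, there is no switch during one unit of time and $Y$ ends in a prescribed one of $J_0,J_1$. By invariance, $\nu_i(J_0)$ and $\nu_i(J_1)$ are at least $c\,\nu_i(\T)$. Thus $\nu_i(\T)=O(\eps)$ for every $i<N$, and $v(Q)\to\beta_N$.
\end{example}

\end{document}
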